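# BACKTRACKING AND ACCELERATION IN THE MODIFIED FLETCHER-REEVES-TYPE DERIVATIVE-FREE METHOD FOR SYMMETRIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the derivative-free modified Fletcher-Reeves (MFR) method of Li and Wang, whose steplengths come from simple backtracking, depends on the condition number as favorably as the conjugate gradient method does. Consider a symmetric linear system with singular values in $[m,\kappa m]$, where $m$ is fixed and exceeds an explicit threshold set by the line search parameters. We show that the unmodified method reduces the residual by any fixed factor in $O(\kappa)$ iterations, in every dimension. A restarted version with a warm-started search reaches relative residual $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ function evaluations, which is the optimal order. Both results hold for nonlinear equations sufficiently near a solution with such a Jacobian. They rest on the fact that the trial steplengths lie on a fixed geometric grid. If the steplengths are only required to be within a given positive relative error of the exact ones, however small, then a fixed reduction of the residual (depending on that error) can take order $\kappa^2$ iterations on a $3\times3$ system.

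*2020 Mathematics Subject Classification.* Primary: 65H10; Secondary: 65F10, 90C30.

*Key words and phrases.* Symmetric nonlinear equations, derivative-free method, Fletcher-Reeves method, backtracking, complexity.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ have a symmetric Jacobian. This paper concerns the cost of solving
$$F(x)=0\tag{1}$$
from values of $F$ alone.

Symmetry allows the gradient of $f=\frac12\|F\|^2$ to be estimated by one difference quotient. Gu, Li, Qi and Zhou [6] used this to construct norm descent quasi-Newton directions. Li and Wang [9] combined it with the MFR direction of Zhang, Zhou and Li [16] and with a backtracking line search. They studied the global convergence of the resulting matrix-free method, but gave no rate.

The main reason to prefer conjugate gradients to steepest descent is the dependence on the condition number. Suppose that $F$ is linear and its matrix has condition number $\kappa$. With exact line searches, the MFR method is the conjugate gradient method [7] applied to $f$. It reduces $\|F\|$ by a fixed factor in $O(\kappa)$ iterations, where steepest descent may need order $\kappa^2$. In unrestricted dimension no method can improve on the order $\kappa\log(1/\varepsilon)$ for relative residual $\varepsilon$ [11, 14]. The classical analysis, however, uses orthogonality relations that one inexact step destroys. With the parameters of [9], a step can be anywhere from about $0.8$ to about $2$ times the exact one. Does any of the acceleration survive?

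The earlier results that we know do not answer this. Al-Baali [1] proved global convergence of the Fletcher-Reeves (FR) method [4] under a strong Wolfe search. Cohen [2] obtained fast local convergence with restarts and exact searches. Powell [12] showed how the FR method can be trapped in a long sequence of short steps. Das Gupta, Freund, Sun and Taylor [3] gave nonasymptotic, unaccelerated bounds for the FR method with exact searches on smooth strongly convex functions. Karimi and Vavasis [8] obtained acceleration by combining conjugate gradient steps with Nesterov's method. For backtracking searches, Li and Zhou [10] proved local R-linear convergence of a modified Polak-Ribière-Polyak method. Grapiglia and Chorobura [5] bounded the number of evaluations used by derivative-free nonmonotone methods for equations.

We show that acceleration survives. Let $F$ be linear with singular values in $[m,\kappa m]$, where $m$ satisfies Assumption 1 below. Then the method of [9] reaches relative residual $\varepsilon$ within $C\kappa\varepsilon^{-\alpha}$ iterations. Here $C$ and $\alpha$ depend only on $m$ and the line search parameters (Theorem 3.4). With restarts and a warm-started search, $O(\kappa\log(1/\varepsilon))$ evaluations of $F$ suffice. The bound for a fixed reduction and the bound with restarts also hold locally for nonlinear equations (Theorem 4.1). We do not know whether the order $\kappa\log(1/\varepsilon)$ holds without restarts.

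These results are not explained by the accuracy of the steps. For every nondegenerate interval of relative steplengths in $(0,2)$, even a very short one around the exact step, some choice of steps from that interval needs order $\kappa^2$ iterations for a fixed reduction (Theorem 5.4). Thus crude backtracking has a guarantee that the strong Wolfe conditions cannot provide at any tolerance. The reason is that backtracking returns the *same* steplength over a whole range of curvatures, and a constant steplength prevents the curvature along the MFR direction from building up.

Section 2 describes the algorithms. Sections 3 and 4 treat linear and nonlinear equations. Section 5 gives the lower bound for steplengths off the grid.

## 2. Algorithms

Fix $\rho,\sigma_1\in(0,1)$ and $\sigma_2,\sigma_3\ge0$. At the iterate $x_k$, put
$$g_k(\lambda)=\frac{F(x_k+\lambda F(x_k))-F(x_k)}{\lambda}.$$
Let $g_{k-1}$ and $d_{k-1}$ be the previous gradient estimate and direction, and write
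$$u_{k-1}=d_{k-1}/\|g_{k-1}\|^2,\qquad u_{-1}=0.$$
The trial direction of [9] is
$$d_k(\lambda)=\|g_k(\lambda)\|^2u_{k-1}-\bigl(1+g_k(\lambda)^Tu_{k-1}\bigr)g_k(\lambda).\tag{2}$$
It satisfies $g_k(\lambda)^Td_k(\lambda)=-\|g_k(\lambda)\|^2$. The acceptance test is
$$f(x_k+\lambda d)\le f(x_k)+\sigma_1\lambda g_k(\lambda)^Td-\sigma_2\|\lambda F(x_k)\|^2-\sigma_3\|\lambda d\|^2.\tag{3}$$
We say that $\lambda$ *passes* if (3) holds with $d=d_k(\lambda)$. Each such trial costs two evaluations of $F$. We call $\{1,\rho,\rho^2,\dots\}$ the *grid*. The first procedure combines the two procedures of [9].

**Procedure 1.** Find the least $i\ge0$ such that $\rho^i$ passes. Set $g_k=g_k(\rho^i)$ and $d_k=d_k(\rho^i)$. If $i=0$, set $\lambda_k=1$. Otherwise let $\lambda_k$ be the largest of $\rho,\dots,\rho^i$ that satisfies (3) with $d=d_k$.

**Algorithm 1 (Li and Wang [9]).**

- **Step 0.** Choose $x_0$ and set $k=0$.
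- **Step 1.** Stop if $F(x_k)=0$. Otherwise compute $g_k,d_k,\lambda_k$ by Procedure 1.
- **Step 2.** Set $x_{k+1}=x_k+\lambda_kd_k$, increase $k$ by one, and return to Step 1.

The second algorithm adds two standard devices. The search starts from the previous steplength, and the method restarts when the residual has fallen by a prescribed factor (see, e.g., [13] for restarts of this kind).

**Procedure 2.** Start with $i=i_{k-1}$. If $\rho^i$ does not pass, increase $i$ until it does. Otherwise decrease $i$ as long as $i>0$ and $\rho^{i-1}$ passes. Set $i_k=i$, $\lambda_k=\rho^i$, $g_k=g_k(\lambda_k)$ and $d_k=d_k(\lambda_k)$.

This procedure makes at most $2+|i_k-i_{k-1}|$ trials.

**Algorithm 2 (restarted method).**

- **Step 0.** Choose $x_0$ and $q\in(0,1)$.
- **Step 1.** Stop if $F(x_0)=0$. Otherwise begin a cycle with $k=0$, $u_{-1}=0$, $i_{-1}=0$.
- **Step 2.** Apply Procedure 2, set $x_{k+1}=x_k+\lambda_kd_k$, and increase $k$ by one.
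- **Step 3.** If $\|F(x_k)\|\le q\|F(x_0)\|$, replace $x_0$ by $x_k$ and go to Step 1. Otherwise go to Step 2.

## 3. Linear equations

In this section $F(x)=J(x-x^*)$, where $J$ is symmetric, possibly indefinite, with singular values in $[m,M]$ and $m>0$. Put $\kappa=M/m$ and $A=J^2$. Then $g_k(\lambda)=g_k=A(x_k-x^*)$ for every $\lambda$.

An *MFR sequence* is a finite or infinite sequence $x_{k+1}=x_k+\lambda_kd_k$ with directions (2) and arbitrary positive steplengths. All quantities are considered only while $g_k\ne0$. Define
$$K_k=\frac{d_k^TAd_k}{\|g_k\|^2}=\|g_k\|^2\,u_k^TAu_k,\qquad \omega_k=\lambda_kK_k.$$
The exact steplength is $1/K_k$, so $\omega_k$ is the *relative steplength*. We have $K_0\le M^2$. Also $K_k\ge m^2$, because $\|d_k\|\ge\|g_k\|$.

Since $g_k^Tu_k=-1$ and $g_{k+1}^Tu_k=\omega_k-1$, the iteration reads
$$g_{k+1}=g_k+s_kAu_k,\quad u_{k+1}=u_k-t_kg_{k+1},\qquad s_k=\frac{\omega_k}{u_k^TAu_k},\quad t_k=\frac{\omega_k}{\|g_{k+1}\|^2},\tag{4}$$
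with $u_0=-g_0/\|g_0\|^2$. We also use
$$c_k=g_k^TA^{-1}g_k=\|F(x_k)\|^2,\quad D_k=c_k\|u_k\|^2,\quad e_k=g_k^TA^{-1}u_k,\quad b_k=g_k^TAu_k.$$

For exact steps, the relations of Hestenes and Stiefel [7] give $D_k+e_k=0$ and $K_k+b_k=0$. The first lemma says what remains of this for arbitrary steps. We note that $K_k$ has the form of Joachimsthal's integral for geodesics on an ellipsoid; see [15] for background.

**Lemma 3.1.** *For one step (4) from any pair with $g_k^Tu_k=-1$, we have*
$$c_k-c_{k+1}=(2-\omega_k)s_k,\qquad \|u_{k+1}\|^2-\|u_k\|^2=(2-\omega_k)t_k,\tag{5}$$
$$D_{k+1}-D_k=-(2-\omega_k)(e_{k+1}-e_k),\qquad e_{k+1}-e_k=s_k\|u_k\|^2-t_kc_{k+1},\tag{6}$$
$$K_{k+1}-K_k=-\omega_k(b_{k+1}-b_k),\qquad b_{k+1}-b_k=\omega_k\left(\frac{\|Au_k\|^2}{u_k^TAu_k}-\frac{g_{k+1}^TAg_{k+1}}{\|g_{k+1}\|^2}\right).\tag{7}$$
*Moreover,*
$$|e_k|\le\sqrt{D_k}/m,\qquad |b_k|\le M\sqrt{K_k},\qquad |K_{k+1}-K_k|\le\omega_k^2M^2.\tag{8}$$
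*The first identity in (5) holds even if $g_{k+1}=0$.*

**Proof.** Expanding (4) gives (5) and the second identities in (6) and (7). The first identity in (6) follows from
$$D_{k+1}-D_k=(c_{k+1}-c_k)\|u_k\|^2+c_{k+1}(\|u_{k+1}\|^2-\|u_k\|^2).$$
Let $b'=g_{k+1}^TAu_k$. By (4),
$$\|g_{k+1}\|^2-\|g_k\|^2=s_k(b_k+b'),\qquad u_{k+1}^TAu_{k+1}-u_k^TAu_k=-t_k(b'+b_{k+1}).$$
Multiply these by $u_k^TAu_k$ and $\|g_{k+1}\|^2$ respectively, and add. This gives the first identity in (7). The first two bounds in (8) follow from the Cauchy-Schwarz inequality. The third holds because both quotients in (7) lie in $[m^2,M^2]$. ∎

The next lemma uses only the accuracy of the steps.

**Lemma 3.2.** *Let $0<\omega_-<\omega_+<2$ and $\varepsilon\in(0,1)$, and put*
$$\alpha=\frac{2(\omega_+-\omega_-)}{2-\omega_+}.$$
*Suppose that an MFR sequence satisfies $\omega_k\in[\omega_-,\omega_+]$ and $\|F(x_k)\|\ge\varepsilon\|F(x_0)\|>0$ for $0\le k<N$. Then*
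$$\sum_{k<N}K_k^{-1/2}\le C_0\,\varepsilon^{-\alpha}/m,$$
*where $C_0$ depends only on $\omega_-$ and $\omega_+$.*

**Proof.** Let $E_k=D_k+(2-\omega_-)e_k+2/m^2$. By (8), $2|e_k|\le D_k/2+2/m^2$, so $E_k\ge D_k/2$. Since $-e_0=D_0\le1/m^2$, we have $E_0\le3/m^2$. From (5) and (6),
$$E_{k+1}-E_k=(\omega_k-\omega_-)(e_{k+1}-e_k)\le\frac{\omega_k-\omega_-}{2-\omega_k}\,D_k\Bigl(1-\frac{c_{k+1}}{c_k}\Bigr)\le\alpha E_k\log\frac{c_k}{c_{k+1}}.$$
Hence $E_{k+1}\le E_k(c_k/c_{k+1})^\alpha$, and
$$D_k\le6m^{-2}(c_0/c_k)^\alpha\qquad(k<N).\tag{9}$$

The sequence $c_k$ decreases. So for each $i\ge0$, the indices $k<N$ with $2^{-i-1}<c_k/c_0\le2^{-i}$ form an interval $[k_1,k_2]$, if there are any. Let $\chi\in(0,1]$ be the minimum of $\omega(2-\omega)$ on $[\omega_-,\omega_+]$. By (5) and $\|u_0\|^2=\|g_0\|^{-2}$,
$$\chi\sum_{k=k_1}^{k_2}\frac1{u_k^TAu_k}\le c_{k_1}\le2c_{k_2},\qquad \chi\sum_{k=k_1}^{k_2}\frac1{\|g_k\|^2}\le\|u_{k_2}\|^2.$$
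The Cauchy-Schwarz inequality and (9) give
$$\chi\sum_{k=k_1}^{k_2}K_k^{-1/2}\le\sqrt{2D_{k_2}}\le\sqrt{12}\;2^{(i+1)\alpha/2}/m.$$
Only those $i$ with $2^i\le\varepsilon^{-2}$ occur. Summing over them proves the lemma. ∎

To count iterations we need an upper bound on $K_k$. Inequality (8) gives only $K_k\le(1+4k)M^2$, and then Lemma 3.2 yields
$$N\le4C_0^2\kappa^2\varepsilon^{-2\alpha}.\tag{10}$$
We show that backtracking rules out this growth of $K_k$.

**Assumption 1.** The matrix $J$ is symmetric, its singular values lie in $[m,M]$ with $m>0$, and
$$\rho\gamma<1,\qquad\text{where }\gamma=1+2\sigma_3/m^2.$$

For the values $\rho=0.4$ and $\sigma_3=10^{-4}$ used in [9], the inequality holds whenever $m\ge0.012$. In the rest of this section and in Section 4, $C$ denotes constants that depend only on $m,\rho,\sigma_1,\sigma_2,\sigma_3$. Dependence on $m$ cannot be avoided, even for $n=1$, because $\lambda_k\le1$.

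For linear $F$, test (3) is equivalent to $\lambda\widetilde K_k\le\bar\omega$, where
$$\bar\omega=2(1-\sigma_1),\qquad \widetilde K_k=K_k+\frac{2\sigma_2\|F(x_k)\|^2+2\sigma_3\|d_k\|^2}{\|g_k\|^2}.$$
With $\Gamma=\gamma+2\sigma_2/m^4$, we have
$$K_k\le\widetilde K_k\le\gamma K_k+2\sigma_2/m^2\le\Gamma K_k.\tag{11}$$
Both procedures therefore produce steplengths such that
$$\lambda_k=\rho^{i_k}\text{ lies on the grid},\qquad \lambda_k\widetilde K_k\le\bar\omega,\qquad\text{and}\qquad \lambda_k=1\ \text{ or }\ \lambda_k\widetilde K_k\ge\rho\bar\omega.\tag{12}$$
We allow equality in the last condition so that (12) survives the passage to a limit in Section 4. By (11), (12) and $K_k\ge m^2$, Lemma 3.2 applies with
$$\omega_+=\bar\omega,\qquad\omega_-=\min\{m^2,\rho\bar\omega/\Gamma\},\qquad\alpha=(\bar\omega-\omega_-)/\sigma_1.\tag{13}$$

**Lemma 3.3.** *Let Assumption 1 hold. There is a grid point $\tau\ge1/(CM^2)$ such that every MFR sequence obeying (12) satisfies $K_k\le2/\tau$ and $\lambda_k\ge\tau$.*

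**Proof.** Fix $w$ with $\rho\bar\omega<w<\bar\omega/\gamma$. Choose $0<\eta<\min\{m^2,\rho\bar\omega\}$ so small that
$$\gamma w+2\sigma_2\eta/m^4<\bar\omega,\qquad(\rho\bar\omega+4\eta)\exp\bigl(2\sqrt{\eta(w+4\eta)}\bigr)\le w.\tag{14}$$
Neither number depends on $M$ or $n$. Let $\tau$ be the grid point with $\rho\eta<\tau M^2\le\eta$, and put $y_k=\tau K_k$.

If $y_k\le w$, then $\tau\widetilde K_k<\bar\omega$ by (11) and (14). So (12) gives $\lambda_k>\rho\tau$, that is, $\lambda_k\ge\tau$. If $y_k>\rho\bar\omega$, then (12) gives $\lambda_k<\tau/\rho$, that is, $\lambda_k\le\tau$. Thus $\lambda_k=\tau$ whenever $\rho\bar\omega<y_k\le w$. For such $k$ we have $\omega_k=\tau K_k$, and (7) becomes
$$\frac{y_{k+1}}{y_k}=1+\tau b_k-\tau b_{k+1}\le\exp(\tau b_k-\tau b_{k+1}).\tag{15}$$

It remains to show that $y_k\le w$ for all $k$. Otherwise let $k_2$ be the first index with $y_{k_2}>w$. Since $y_0\le\eta$, there is a last index $k_1<k_2$ with $y_{k_1}\le\rho\bar\omega$. By (8), $|y_{k+1}-y_k|\le4\eta$, and
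$$|\tau b_k|\le\sqrt{\eta y_k}\le\sqrt{\eta(w+4\eta)}\qquad(k\le k_2).$$
Multiplying (15) over $k_1<k<k_2$ and using (14), we obtain
$$y_{k_2}\le y_{k_1+1}\exp(\tau b_{k_1+1}-\tau b_{k_2})\le(\rho\bar\omega+4\eta)\exp\bigl(2\sqrt{\eta(w+4\eta)}\bigr)\le w.$$
This contradicts the choice of $k_2$. ∎

We can now prove the main result.

**Theorem 3.4.** *Let $F$ be linear, let Assumption 1 hold, let $\alpha$ be given by (13), and let $\varepsilon\in(0,1)$. Suppose that an MFR sequence satisfies (12) and $\|F(x_k)\|\ge\varepsilon\|F(x_0)\|>0$ for $0\le k<N$. Then, with $i_{-1}=0$,*
$$\sum_{k<N}\bigl(2+|i_k-i_{k-1}|\bigr)\le C\kappa\varepsilon^{-\alpha}.\tag{16}$$
*In particular, from every starting point Algorithm 1 reaches $\|F(x_k)\|\le\varepsilon\|F(x_0)\|$ within $C\kappa\varepsilon^{-\alpha}$ iterations.*

**Proof.** Write $\tau=\rho^l$ in Lemma 3.3. Then $i_k\le l$, and
$$\rho^{-(l-i_k)}=\lambda_k/\tau\le CM^2/K_k.$$
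Since $1+x\le C\rho^{-x/2}$ for $x\ge0$, we get $1+l-i_k\le CMK_k^{-1/2}$. In the same way, $l\le CM=Cm\kappa$. The left side of (16) is at most $l+2\sum_{k<N}(1+l-i_k)$, so Lemma 3.2 completes the proof. ∎

**Remark 1.** The exponent $\alpha$ is about $1.2\times10^4$ for the parameters of [9] and $m\ge1$. For those parameters the theorem describes the dependence on $\kappa$ and is not a practical iteration count. For $\sigma_1=1/2$ and $m\ge1$, we have $\alpha=2(1-\rho/\Gamma)<2$. For very small $\varepsilon$ one can instead use $c_{k+1}\le(1-1/(C\kappa^2))c_k$, which follows from (5) and $s_k\ge\tau m^2c_k$.

**Remark 2.** With $\sigma_2=0$, the linear iteration is the MFR method of [16], with its Armijo-type search, on the quadratic with Hessian $A$. With $\sigma_2=\sigma_3=0$ the search is the ordinary Armijo rule, and $\rho\gamma<1$ is automatic. Theorem 3.4 covers both cases. One may take for $\kappa$ the square root of the condition number of the Hessian.

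## 4. Nonlinear equations

The bounds of Section 3 pass to nonlinear equations by rescaling. Lipschitz continuity of the Jacobian is not needed.

**Theorem 4.1.** *Suppose that $F(x^*)=0$, that $F$ is differentiable at $x^*$, and that $J=F'(x^*)$ satisfies Assumption 1. Let $\kappa=M/m$, let $\alpha$ be given by (13), and let $q\in(0,1)$. There is a neighborhood $\Omega$ of $x^*$, depending on $F$, $q$ and the parameters, such that the following hold for $x_0\in\Omega$.*

*(a) Algorithm 1 reaches $\|F(x_k)\|\le q\|F(x_0)\|$ within $C\kappa q^{-\alpha}$ iterations.*

*(b) For every $\varepsilon\in(0,1)$, Algorithm 2 reduces the initial residual by the factor $\varepsilon$ using at most*
$$C\kappa q^{-\alpha}\left\lceil\frac{\log(1/\varepsilon)}{\log(1/q)}\right\rceil$$
*evaluations of $F$.*

*If $F$ is linear, one may take $\Omega=\mathbb R^n$.*

**Proof.** For linear $F$, apply (16) to each cycle.

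In general, consider either algorithm up to the first index $N$ with $\|F(x_N)\|\le q\|F(x_0)\|$. We claim that for $x_0\ne x^*$ close enough to $x^*$:

- this part of the run is well defined, and $N\le C\kappa q^{-\alpha}$;
- for Algorithm 2, it uses at most $C\kappa q^{-\alpha}$ evaluations;
- $\|x_N-x^*\|\le2\kappa\|x_0-x^*\|$.

It suffices to prove the claim along a subsequence of an arbitrary sequence of starting points $x_0^\nu\to x^*$.

Let $h_\nu=\|x_0^\nu-x^*\|$ and $F^\nu(z)=F(x^*+h_\nu z)/h_\nu$. Then $F^\nu(z)\to Jz$ uniformly on bounded sets. This rescaling divides $g_k(\lambda)$ and $d_k(\lambda)$ by $h_\nu$, and every term of (3) by $h_\nu^2$. Hence $z_k^\nu=(x_k^\nu-x^*)/h_\nu$ is the run of the same algorithm on $F^\nu$. We may assume that $z_0^\nu\to z_0$, where $\|z_0\|=1$.

Suppose inductively that, along a subsequence, $z_k^\nu\to z_k$ and $u_{k-1}^\nu\to u_{k-1}$, the earlier steplengths do not depend on $\nu$, and the target has not been reached by index $k$. Then $\|Jz_k\|\ge q\|Jz_0\|>0$. For each fixed grid point $\lambda$,
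$$g_k^\nu(\lambda)\to g_k=Az_k\ne0,\qquad d_k^\nu(\lambda)\to d_k,$$
where $d_k$ is the direction (2) for the linear equation $Jz=0$. Thus, for large $\nu$, $\lambda$ passes if $\lambda\widetilde K_k<\bar\omega$ and fails if $\lambda\widetilde K_k>\bar\omega$. The same is true of test (3) with $d=d_k^\nu(\lambda')$, for any fixed grid point $\lambda'$.

The searches therefore stay in a fixed finite part of the grid. Along a further subsequence their outcome does not depend on $\nu$, and the resulting $\lambda_k$ satisfies (12) for the linear equation. Moreover, $z_{k+1}^\nu$ and $u_k^\nu$ converge to the next terms of the linear MFR sequence.

By Theorem 3.4 this induction cannot continue beyond $C\kappa q^{-\alpha}$ steps. So there is an $N\le C\kappa q^{-\alpha}$ at which infinitely many of the runs reach the target. Their steplengths are those of the limit sequence, so (16) bounds the number of trials in Procedure 2. Finally, $\|Jz_N\|\le\|Jz_0\|$ gives $\|z_N\|\le\kappa$. This proves the claim, and with it (a).

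Choose $r>0$ such that the claim and the inequality $\|F(x)\|\ge m\|x-x^*\|/2$ both hold on the ball $\|x-x^*\|\le r$. Let
$$\Omega=\{x:\|x-x^*\|\le r,\ \|F(x)\|\le mr/(4\kappa)\}.$$
Points of $\Omega$ are within $r/(2\kappa)$ of $x^*$. Hence a cycle that starts in $\Omega$ ends in $\Omega$. Applying the claim to each cycle proves (b). ∎

The choice $q=e^{-1/\alpha}$ in (b) replaces the possibly large factor $q^{-\alpha}$ by $e$.

## 5. Steplengths off the grid

We now show that the factor $\kappa^2$ in (10) is sharp for every interval $[\omega_-,\omega_+]$. The example has one small and two large eigenvalues. The steplengths drive the two large modes ever further into the short-step behavior described by Powell [12], and this stalls the small mode.

A *state* is a pair $(g,u)$ with $g^Tu=-1$. The iteration (4) commutes with the scaling $(g,u)\mapsto(\beta g,u/\beta)$, $\beta>0$. Throughout this section $B=\operatorname{diag}(1/2,2)$.

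**Lemma 5.1.** *Let $A=B$, $g_0=(1,1)^T$ and $\eta\in(0,1)$. Finite MFR sequences with all $\omega_k\in[1-\eta,1+\eta]$ reach states with $\|g\|\|u\|$ arbitrarily large.*

**Proof.** Let $H=K+b$, and let $\hat g=g+Bu/(u^TBu)$ be the gradient after an exact step. Then $\hat g\perp u$ and $H=(u^TBu)\,g^T\hat g$. By (7), a step changes $H$ by $\omega(1-\omega)\psi(\omega)$, where $\psi(\omega)$ is the difference of quotients in (7). So if $\hat g\ne0$ and $\psi(1)\ne0$, some $\omega$ arbitrarily near $1$ increases $H$.

Let $\phi$ be the polar angle of $\hat g$. At $\omega=1$ the two quotients are averages of $1/2$ and $2$, with weights in the ratios $\frac12\sin^2\phi:2\cos^2\phi$ and $\cos^2\phi:\sin^2\phi$. Thus $\psi(1)=0$ only on the four rays $\tan^2\phi=2$, which we call exceptional. Each of them makes an acute angle with exactly one of the others.

From a state with $H>0$, take exact steps. They preserve $H$, so the next gradients $g_1,g_2,g_3$ are nonzero and consecutive ones make acute angles. Consecutive gradients are not parallel, since $g_k^Tu_k=-1$ and $g_{k+1}^Tu_k=0$. If all three were exceptional, $g_3$ would be parallel to $g_1$, and so $g_1^Tu_2=0$. But
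$$g_1^Tu_2=-1-g_1^Tg_2/\|g_2\|^2<0.$$
Hence, from any state with $H>0$, at most three admissible steps strictly increase $H$.

The initial state has $H=0$ and a nonzero $\hat g$ parallel to $(1,-1)^T$. So a state with $H>0$ is reachable. Suppose that $\|g\|\|u\|$ were bounded on the reachable states. After scaling to $\|g\|=1$, some sequence of them would converge to a state at which $H$ equals its supremum over the reachable states. The steps that increase $H$ from this limit would, by continuity, take nearby reachable states above the supremum. This is impossible. ∎

Now let $A=\operatorname{diag}(1,h^{-2}B)$ and $J=A^{1/2}$, with $h>0$ small. Then $m=1$ and $\kappa=M=\sqrt2/h$. Write
$$g_k=(\xi_k,\,h^{-1/2}p_k),\qquad u_k=(\zeta_k,\,h^{1/2}v_k),\qquad p_k,v_k\in\mathbb R^2.$$
The iteration (4) becomes
$$\begin{aligned}
\xi_{k+1}&=\xi_k+h\hat s_k\zeta_k,& p_{k+1}&=p_k+\hat s_kBv_k,&\hat s_k&=\frac{\omega_k}{v_k^TBv_k+h\zeta_k^2},\\
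\zeta_{k+1}&=\zeta_k-h\hat t_k\xi_{k+1},& v_{k+1}&=v_k-\hat t_kp_{k+1},&\hat t_k&=\frac{\omega_k}{\|p_{k+1}\|^2+h\xi_{k+1}^2}.
\end{aligned}\tag{17}$$
Define
$$P_k=p_k^TB^{-1}p_k,\qquad Q_k=\|v_k\|^2,\qquad j_k=-p_k^Tv_k=1+\xi_k\zeta_k,$$
$$W_k=h(\zeta_k^2P_k+\xi_k^2Q_k),\qquad X_k=h\hat s_k\zeta_k^2,\qquad Y_k=h\hat t_k\xi_{k+1}^2.$$
Expanding (17) gives
$$\begin{gathered}
j_{k+1}-j_k=X_k-Y_k,\qquad P_{k+1}-P_k=\hat s_k(\omega_k-2j_k-X_k),\\
Q_{k+1}-Q_k=-\hat t_k(\omega_k-2j_k-2X_k+Y_k).
\end{gathered}\tag{18}$$
Since $h^2K_k=(\|p_k\|^2+h\xi_k^2)(v_k^TBv_k+h\zeta_k^2)$, we also have
$$P_kQ_k/4\le h^2K_k\le4P_kQ_k+2W_k+h^2(j_k-1)^2.\tag{19}$$

A family of states, one for each small $h$, is *balanced* if $|P-Q|\le1$, $h^2K$ is bounded, and the first coordinates of $g$ and $u$ have nonzero limits $\xi$ and $\zeta$ as $h\to0$. Its *level* is $j=1+\xi\zeta$, and its *size* is $\liminf_{h\to0}h\sqrt K$. The next lemma lets us change the level.

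**Lemma 5.2.** *Let $\omega\in(0,2)$, $\omega\ne2j$ and $\omega-j\ne1$. There is $R_0$, depending only on $\omega$ and $j$, with the following property. A balanced family of level $j$ and size $R\ge R_0$ is carried, by $O(\log(1/h))$ steps with $\omega_k=\omega$, into a balanced family of level $\omega-j$ and size at least $R-3$.*

**Proof.** Put $a=|\omega-2j|$ and $y_k=\omega-2j_k$. By Lemma 3.1, both $K_k+\omega b_k$ and $D_k+(2-\omega)e_k$ are constant in $k$.

The first invariant and (8) show that $h\sqrt{K_k}$ stays within $2hM=2\sqrt2$ of its initial value. The iteration does not terminate, because $g_{k+1}=0$ would imply $K_k\le4M^2$, which is excluded for $R_0\ge6$. By (19), $P_kQ_k$ is bounded uniformly in $k$ and $h$.

The second invariant equals
$$\tfrac14y_k^2+W_k-(1-\omega/2)^2+h^2\bigl(P_kQ_k+(2-\omega)p_k^TB^{-1}v_k\bigr).$$
Initially $W_k=O(h)$. Therefore, uniformly in $k$,
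$$y_k^2+4W_k=a^2+o(1).\tag{20}$$

For $R_0$ large and $h$ small, (19) and (20) give $P_kQ_k\ge R^2/8$. Moreover,
$$X_k\le\frac{4W_k}{P_kQ_k},\qquad Y_k\le\frac{4W_{k+1}}{P_{k+1}Q_{k+1}},$$
so we may assume that $X_k,Y_k\le\min\{a/10,\omega/2\}$. Then $\hat s_k\asymp1/Q_k$ and $\hat t_k\asymp1/P_{k+1}$, and
$$|P_{k+1}-P_k|\le C_1/Q_k,\qquad|Q_{k+1}-Q_k|\le C_1/P_{k+1},\tag{21}$$
where $C_1$ depends only on $a$. In particular, the relative changes of $P_k$ and $Q_k$ in one step are small.

From here on, implied constants may depend on the family, but not on $h$ or $k$. Thus $P_kQ_k\asymp1$. By (18), if $y_k\ge2a/5$, then $P_k$ grows by at least a fixed factor and $Q_k$ decreases. If $y_k\le-2a/5$, then $P_k$ shrinks by at least a fixed factor and $Q_k$ increases.

Suppose that $\omega>2j$. Consider the indices $k\le h^{-1/2}$ such that $P_i\ge Q_i/2$ for all $i<k$. For these, $Q_k$ and $\hat t_k$ are bounded. The product $\xi_{k+1}\zeta_k=j_k-1+X_k$ is also bounded. Induction with (17) shows that $\xi_k$ is bounded and $\zeta_k=\zeta+o(1)$, since each step changes $\zeta_k$ by $O(h)$. Consequently,
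$$W_k=h\zeta_k^2P_k+O(h),\qquad X_k\asymp hP_k,\qquad y_{k+1}-y_k=-2X_k+O(h).\tag{22}$$

The run has three stages.

1. While $y_k\ge a/2$, $P_k$ grows geometrically. Since $P_k=O(1/h)$ by (20), this lasts $O(\log(1/h))$ steps.
2. As $|y_{k+1}-y_k|\le a/5$, the run next enters the region $|y_k|<a/2$. There (20) and (22) give $P_k\asymp1/h$, so $y_k$ falls by at least a fixed amount per step. After $O(1)$ steps, $y_k\le-a/2$.
3. From then on $y_k\le-2a/5$ by (22), and $P_k$ shrinks geometrically. We stop at the first index with $P_k\le Q_k$, which occurs within $O(\log(1/h))$ further steps.

All these indices are among those considered above. At the last step, $P$ and $Q$ are both at least $R/4$, so (21) gives $|P_k-Q_k|\le1$ if $R_0$ is large. At that point $W_k=O(h)$, so $y_k\to-a$ by (20). Thus $j_k\to\omega-j$, $\zeta_k\to\zeta$, and $\xi_k\to(\omega-j-1)/\zeta\ne0$.

If $\omega<2j$, interchange the roles of $P$ and $Q$. Now $P_k$ and $\hat s_k$ are bounded, $\zeta_k=(j_k-1)/\xi_k$ is bounded, and $\xi_k=\xi+o(1)$. In place of (22) we have
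$$W_k=h\xi_k^2Q_k+O(h),\qquad Y_k\asymp hQ_k,\qquad y_{k+1}-y_k=2Y_k+O(h).$$
The same three stages take $y_k$ from $-a+o(1)$ to $a+o(1)$, and $\zeta_k\to(\omega-j-1)/\xi\ne0$. ∎

Once twice the level is an admissible relative steplength, the iteration can be stalled.

**Lemma 5.3.** *Let $0<\omega_-<2j<\omega_+<2$. There is $R_1$, depending only on $j,\omega_-,\omega_+$, with the following property. From a balanced family of level $j$ and size at least $R_1$, one can take at least $c_*h^{-2}$ steps with $\omega_k\in[\omega_-,\omega_+]$ while keeping $|\xi_k|\ge|\xi|/2$. Here $h$ is small, and $c_*>0$ is independent of $h$.*

**Proof.** Fix $\delta>0$ with $[2j-2\delta,2j+2\delta]\subset[\omega_-,\omega_+]$. Number the given state $0$, and put $r_k=\|p_k\|^2/P_k\in[1/2,2]$. Starting from $S_0=P_0+Q_0$ and $T_0=P_0-Q_0$, define
$$\omega_k=2j_k+\delta_k,\qquad\delta_k=\begin{cases}\delta,&r_k\ge3/2\text{ and }T_k\le1,\\-\delta,&r_k\le2/3\text{ and }T_k\ge-1,\\0,&\text{otherwise,}\end{cases}$$
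$$S_{k+1}=S_k+\delta_k(\hat s_k-\hat t_k),\qquad T_{k+1}=T_k+\delta_k(\hat s_k+\hat t_k).$$
Consider the four errors
$$|\xi_k-\xi|,\qquad|\zeta_k-\zeta|,\qquad|P_k+Q_k-S_k|,\qquad|P_k-Q_k-T_k|.$$
Choose $0<\eta\le\min\{1,|\xi|/2\}$ so small that $|j_k-j|\le\delta/2$ when the errors are at most $\eta$. Let $N$ be the first index at which an error exceeds $\eta$. The steps with $k<N$ are admissible, and we must show that $N$ is at least of order $h^{-2}$.

By (19), $S_0$ is large when $R_1$ is. Suppose that $k<N$, $S_k\ge S_0$ and $|T_k|\le2$. Then $P_k$ and $Q_k$ both equal $S_k/2+O(1)$, and $\hat s_k,\hat t_k\asymp1/S_k$. For small $h$, these constants depend only on $j,\omega_-,\omega_+$. Since $p_k^Tv_k=O(1)$, the angle between $p_k$ and $v_k$ is $\pi/2+O(1/S_k)$. As $\det B=1$, this gives $v_k^TBv_k/Q_k=1/r_k+O(1/S_k)$. Hence
$$\hat s_k/\hat t_k=r_k^2+O(1/S_k).$$
For $R_1$ large, this ratio is at least $2$ when $\delta_k>0$ and at most $1/2$ when $\delta_k<0$. Therefore
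$$S_{k+1}-S_k\ge\tfrac13|T_{k+1}-T_k|.\tag{23}$$
Also $|T_{k+1}-T_k|\le1$, so the rule for $\delta_k$ gives $|T_{k+1}|\le2$. By induction these estimates hold for all $k<N$.

The determinant $\det(p_k,Bv_k)$ has modulus $\asymp S_k$ and changes by $O(1)$ per step, so its sign is constant. Since $\det(p_k,p_{k+1})=\hat s_k\det(p_k,Bv_k)$, the vector $p_k$ always turns in the same sense, by an angle $\asymp1/S_k$.

Put $\Phi_k=\sum_{i<k}1/S_i$. Whenever $\Phi_k$ advances by a sufficiently large constant, $p_k$ crosses a whole sector on which $r\ge3/2$ and a whole sector on which $r\le2/3$. If $\delta_k\ne0$ throughout one of these crossings, then $T_k$ changes by at least a positive constant. Otherwise $T_k$ takes a value above $1$ and a value below $-1$. In either case, (23) shows that $S_k$ grows by at least a positive constant. It follows that $\Phi_k=O(S_k)$. Hence
$$\Phi_{k+1}^2-\Phi_k^2=2\Phi_k/S_k+1/S_k^2=O(1),$$
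and $\Phi_k=O(\sqrt k)$ for $k\le N$.

By (17) and (18), each of the four errors changes by $O(h/S_k)$ per step, and initially they are $o(1)$. If $N$ is finite, then $\eta<o(1)+O(h\sqrt N)$. This proves the lemma. ∎

**Theorem 5.4.** *Let $0<\omega_-<\omega_+<2$. There are $\varepsilon_*,c_*>0$, depending only on $\omega_-$ and $\omega_+$, with the following property. For every sufficiently large $\kappa$, there are a $3\times3$ positive definite linear system with condition number $\kappa$ and an MFR sequence with all $\omega_k\in[\omega_-,\omega_+]$ such that*
$$\|F(x_k)\|\ge\varepsilon_*\|F(x_0)\|>0\qquad\text{for all }k\le c_*\kappa^2.$$

**Proof.** Write $I=(\omega_-,\omega_+)=(\omega^*-\ell,\omega^*+\ell)$, and fix $j^0\in I$ with $j^0\ne1$.

We first plan a sequence of levels. Starting from $j=j^0$, and as long as $2j\notin I$, choose $\omega$ such that $\omega-\omega^*$ has the sign of $j-\omega^*/2$ and modulus in $(\ell/4,\ell/2)$. Avoid the one value with $\omega-j=1$, and replace $j$ by $\omega-j$. Each replacement lowers $|j-\omega^*/2|$ by at least $\ell/4$. So finitely many replacements lead to $2j\in I$, and each of them meets the conditions on $\omega$ and $j$ in Lemma 5.2.

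Next we produce a balanced family of level $j^0$ and arbitrarily large size. Let $\bar p$ be a positive multiple of $(1,1)^T$, and take
$$g_0=\bigl(1,\,-h^{3/2}B^{-1}\bar p/j^0\bigr),\qquad\omega_0=j^0.$$
As $h\to0$, we have $\|F(x_0)\|\to1$ and $K_0\to1$, and (4) gives
$$(\xi_1,\zeta_1,p_1,v_1)\to\bigl(1-j^0,\,-1,\,\bar p,\,-j^0\bar p/\|\bar p\|^2\bigr).$$
At $h=0$, the recursion (17) leaves $\xi$ and $\zeta$ fixed. It makes $(p_k,v_k/j^0)$ an MFR sequence for $B$ with relative steplengths $\omega_k/j^0$. By Lemma 5.1, finitely many $\omega_k\in I$ make $\|p\|\|v\|$ as large as we wish. By rescaling $\bar p$ we also arrange that $P=Q$ at the end. By continuity in $h$, the same steps give a balanced family of level $j^0$ and of as large a size as we wish.

Take this size large enough to apply Lemma 5.2 to all the planned replacements, and then to apply Lemma 5.3. For order $h^{-2}=\kappa^2/2$ further steps, $\|F(x_k)\|\ge|\xi_k|$ stays above a positive constant. The residual is decreasing by (5), so the same bound holds at all earlier steps. ∎

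**Remark 3.** Since $|g_{k+1}^Td_k|=|1-\omega_k|\,|g_k^Td_k|$, a short interval around $1$ gives steps that satisfy the strong Wolfe conditions, with any decrease parameter below $1/2$ and any positive curvature parameter. There is also a direct comparison with Algorithm 1. Suppose that $m^2\ge2$ and $\rho\Gamma<1$, as holds for $m=2$ and the parameters of [9]. Apply Theorem 5.4 to the interval $[\rho\bar\omega,\bar\omega/\Gamma]$ and multiply $J$ by $m$, which does not change the iterates for given $\omega_k$. The resulting steplengths lie in $(0,1]$ and satisfy every requirement in (12) except membership of the grid. Dropping that one requirement changes the worst-case cost of a sufficiently large fixed reduction from $O(\kappa)$ to order $\kappa^2$.

## References

[1] M. Al-Baali, *Descent property and global convergence of the Fletcher-Reeves method with inexact line search*, IMA J. Numer. Anal., 5 (1985), 121–124.

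[2] A. I. Cohen, *Rate of convergence of several conjugate gradient algorithms*, SIAM J. Numer. Anal., 9 (1972), 248–259.

[3] S. Das Gupta, R. M. Freund, X. A. Sun and A. Taylor, *Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses*, arXiv:2301.01530.

[4] R. Fletcher and C. Reeves, *Function minimization by conjugate gradients*, Comput. J., 7 (1964), 149–154.

[5] G. N. Grapiglia and F. Chorobura, *Worst-case evaluation complexity of derivative-free nonmonotone line search methods for solving nonlinear systems of equations*, Comput. Appl. Math., 40 (2021).

[6] G. Z. Gu, D. H. Li, L. Qi and S. Z. Zhou, *Descent directions of quasi-Newton methods for symmetric nonlinear equations*, SIAM J. Numer. Anal., 40 (2003), 1763–1774.

[7] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), 409–436.

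[8] S. Karimi and S. A. Vavasis, *Nonlinear conjugate gradient for smooth convex functions*, Math. Program. Comput., 16 (2024).

[9] D. H. Li and X. L. Wang, *A modified Fletcher-Reeves-type derivative-free method for symmetric nonlinear equations*, Numer. Algebra Control Optim., 1 (2011), 71–82.

[10] L. Li and W. Zhou, *On the convergence properties of the modified Polak-Ribière-Polyak method with the standard Armijo line search*, ANZIAM J., 55 (2014), E79–E89.

[11] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992), 153–175.

[12] M. J. D. Powell, *Restart procedures for the conjugate gradient method*, Math. Program., 12 (1977), 241–254.

[13] V. Roulet and A. d'Aspremont, *Sharpness, restart, and acceleration*, SIAM J. Optim., 30 (2020), 262–289.

[14] O. Shamir, *A simple complexity lower bound for solving $Ax=b$*, arXiv:2609.10874.

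[15] S. Tabachnikov, "Geometry and Billiards," American Mathematical Society, Providence, 2005.

[16] L. Zhang, W. Zhou and D. H. Li, *Global convergence of a modified Fletcher-Reeves conjugate gradient method with Armijo-type line search*, Numer. Math., 104 (2006), 561–572.
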